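# A Short Proof of Convergence for Bayesian Histogram Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof of the theorem of De, Ribeiro, Moran and Koditschek that the mean-squared error of their histogram filter converges to an explicit neighborhood of zero under dependent measurements. The belief is a pointwise maximum of posteriors restarted at earlier times, among which the old ones are concentrated and the young ones have little mass. No approximation error has to be propagated. The filter and the radius are unchanged. We read the unquantified requirement $\rho\ll1$ on the histogram floor as smallness relative to the model constants, and show by a counterexample that the theorem is false with any universal threshold.**

## I. Introduction

Consider a scalar location $\theta$ observed through

$$x_n=\theta+z_n,\tag{1}$$

where the noise is centered and has bounded variance, but its law may depend on earlier measurements. De et al. [1] estimate $\theta$ with a Bayes filter whose belief is replaced, after each update, by a histogram with a small floor $\rho$. Their main result, Theorem 11, states that the mean-squared error (MSE) converges to a ball of radius $\tau/(1-\alpha)$. These constants are recalled below.

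### A. Brief Literature Survey

The argument in [1] bounds the $\mathcal L_1$ error of each approximation and propagates it by a merging-of-opinions argument [2]. It then perturbs an MSE contraction and applies the supermartingale convergence theorem. We know of no other proof. Related work compares approximate with exact posteriors, for grid filters on finite horizons [3] and for general sequential schemes [4], [5].

We borrow several ideas, though no results. Estimating a likelihood ratio separately near and far from the truth goes back to Schwartz [6], and the square-root contraction in Lemma 3 is Walker's [7]. Unrolling a floored recursion into a maximum over starting times is familiar from Page's CUSUM statistic [8]. The counterexample uses runs of logarithmic length, as in the Erdős–Rényi law [9].

### B. Organization and Contributions of this Paper

Sections II and III describe the model and the filter. Section IV proves the theorem from one identity and three short lemmas, without the exact posterior, an error budget or a martingale limit theorem. The proof also shows that the limiting MSE tends to zero with $\rho$, for every fixed $\theta$.

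One hypothesis needs interpretation. In [1] the floor satisfies "$\rho\ll1$", with no threshold given. We prove the theorem below a threshold that depends only on the parameter range and the two noise bounds, uniformly over partition schedules. We do not prove it with a universal threshold, because that statement is false (Section V).

## II. Model Assumptions

Let $\theta$ be uniform on $\mathcal X=[-\Gamma,\Gamma]$, and let $\mathcal F_n$ be generated by $x_1,\dots,x_n$. Given $\theta$ and $\mathcal F_{n-1}$, the noise $z_n$ has an $\mathcal F_{n-1}$-measurable $C^1$ density $f_n$ with mean zero, variance at most $\sigma^2:=\sigma_{\max}^2$, and $|f_n'|\le\Upsilon$.¹ Write

$$\ell_n(t):=f_n(x_n-t),\qquad y_n:=\ell_n(\theta).$$

As in [1, (3) and Section IV-A.1], the beliefs $\widetilde p_n$ are required to satisfy, for some $\alpha\in(0,1)$,

$$\mathsf{Var}[\widetilde p_n]\ge v:=\sigma^2\left(\tfrac1\alpha-1\right)\quad\text{a.s., for every }n.\tag{2}$$

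This is the condition under which [1] obtains its contraction factor $\alpha$. We need it only to compare our bound with the radius in [1].

¹ The measurements in [1] are also confined to $\mathcal X$. We drop this restriction. It is incompatible with centered noise when $\theta$ is near $\pm\Gamma$, and the simulations in [1] use normal noise.

**Proposition 1.** *Let $f$ be any of the densities $f_n$, and set $\gamma:=1/(12(\sigma+2\Gamma)^2)$. Then:*

1. *$f\le\sqrt\Upsilon$.*
2. *$\int\min(f,s)\le3(\sigma s)^{2/3}$ for $s>0$. In particular, $\Pr(y_n\le s\mid\theta)\le3(\sigma s)^{2/3}$.*
3. *For $\theta\in\mathcal X$ and a distribution $\mu$ on $\mathcal X$, the mixture $f_\mu(x):=\int f(x-t)\,\mathrm d\mu(t)$ satisfies*

$$\int\big(f(x-\theta)-f_\mu(x)\big)_+\mathrm dx\ge\gamma\int(t-\theta)^2\,\mathrm d\mu(t).$$

*Proof.* 1) Under the graph of $f$ lies a triangle of height $f(z)$ and area $f(z)^2/\Upsilon$.

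2) By Chebyshev's inequality the integral is at most $2as+\sigma^2/a^2$ for every $a>0$. Take $a^3=\sigma^2/s$.

3) The left side is half the $\mathcal L_1$ distance between the two densities. Test their difference against $e^{\mathrm i\omega(x-\theta)}$ with $\omega=1/(\sigma+2\Gamma)$. The distance is at least

$$\Big|\int e^{\mathrm i\omega z}f(z)\,\mathrm dz\Big|\int\big(1-\cos\omega(t-\theta)\big)\,\mathrm d\mu(t).$$

The first factor is at least $1-\omega^2\sigma^2/2\ge1/2$, and $1-\cos u\ge u^2/3$ for $|u|\le1$. □

## III. Approximate Representations

At time $n$, divide $\mathcal X$ into $\kappa_n=2^{\lfloor n/m\rfloor}\kappa_0$ cells of width $\delta_n=2\Gamma/\kappa_n$, and let $[t]_n$ be the midpoint of the cell containing $t$. The filter of [1] applies Bayes' rule, samples at the midpoints, and raises each level to at least $\rho/2\Gamma$. The result is treated as a distribution, so we normalize it. Since the partitions are nested, this is the following recursion.

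**Definition 2** (Histogram Filter)**.** Set $\widetilde p_0=1/2\Gamma$ and

$$D_n\widetilde p_n(t)=\max\Big\{\widetilde p_{n-1}(t)\,\ell_n([t]_n),\ \frac{\rho Z_n}{2\Gamma}\Big\},\qquad Z_n:=\int_{\mathcal X}\widetilde p_{n-1}\ell_n,\tag{3}$$

where $D_n$ gives $\widetilde p_n$ unit mass. The estimate $\widetilde\theta_n$ is the mean of $\widetilde p_n$, and $\Delta\widetilde\theta_n:=\widetilde\theta_n-\theta$.

Almost surely $y_n>0$ for all $n$, so by induction $Z_n$, $D_n$ and $\widetilde p_n$ are positive. The constant in the radius of [1] is

$$\tau:=\max_n\delta_n^2+\rho\Gamma^2+(2\Gamma+4\Gamma^2)\frac{2\Gamma^2\Upsilon m}{\rho\kappa_0}.$$

Write $g(A):=\int_Ag$. For $\varepsilon>0$ let $I:=\{t\in\mathcal X:|t-\theta|\le\varepsilon\}$ and $I^c:=\mathcal X\setminus I$. Once $\delta_n\le\varepsilon$, integrating (3) and using $|\ell_n'|\le\Upsilon$ gives

$$D_n\widetilde p_n(I)\ge(y_n-2\Upsilon\varepsilon)\,\widetilde p_{n-1}(I),\qquad D_n\le(1+\rho)Z_n+\Upsilon\varepsilon.\tag{4}$$

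## IV. The Bayes Filter as a Maximum of Restarts

### A. Unrolling the Recursion

Iterating (3) from time $k$ to time $n$ yields

$$\widetilde p_n=\max_{k\le j\le n}g_j,\qquad g_j(t):=c_j(t)\prod_{i=j+1}^n\frac{\ell_i([t]_i)}{D_i},\tag{5}$$

where $c_k=\widetilde p_k$ and $c_j\equiv\rho Z_j/(2\Gamma D_j)$ for $j>k$. For $j>k$, the term $g_j$ is thus a multiple of a floorless histogram posterior started from the uniform prior at time $j$. We call $N:=n-j+1$ the *age* of $g_j$.

### B. Convergence Proof using Restarts

We work conditionally on $\theta$. A *constant* may depend on $\Gamma,\sigma,\Upsilon$ and the stated tolerances, but on nothing else, and in particular not on $\rho$. How large $n$ must be may depend on everything.

Lemma 3 controls the old restarts and Lemma 4 controls the young ones. Lemma 5 bounds the radius from below.

**Lemma 3.** *Given $\varepsilon\in(0,\Gamma]$ and $\eta>0$, there are a constant $K$ and a time $k$ such that, for each large $n$, with probability at least $1-\eta$,*

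$$g_j(I^c)\le KN^{-2}g_j(I)\qquad\text{for all }k\le j\le n.$$

*Proof.* Choose a constant $s\in(0,4\Upsilon\varepsilon]$ with $\sum_{i\ge1}6(\sigma s/i^2)^{2/3}\le\eta/3$. Choose $k$ with $\delta_k\le\varepsilon$ and $\Upsilon\sum_{i>k}i^2\delta_i\le s/4$. Put

$$L_{j,n}(t):=\prod_{i=j+1}^n\frac{\ell_i([t]_i)}{y_i}.$$

*Near $\theta$.* By Proposition 1.2, except with probability $\eta/3$ we have $y_i\ge s/\min(i,n-i+1)^2$ for all $i\le n$. Then, for $|t-\theta|\le h:=s/(4\Upsilon N^3)$,

$$L_{j,n}(t)\ge1-\sum_{i=j+1}^n\frac{\Upsilon(h+\delta_i)}{y_i}\ge\frac12.$$

Hence $L_{j,n}(I)\ge s/(8\Upsilon N^3)$.

*Far from $\theta$.* Step $i$ multiplies $L_{j,i-1}(I^c)$, if it is nonzero, by $f_\mu(x_i)/f(x_i-\theta)$. Here $f=f_i$, and $\mu$ is the law of $[t]_i$ when $t$ has density proportional to $L_{j,i-1}$ on $I^c$. This law is determined by the past and is supported at distance at least $\varepsilon/2$ from $\theta$.

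By Proposition 1.3, the densities $p=f(\cdot-\theta)$ and $q=f_\mu$ have $\int(p-q)_+\ge\gamma\varepsilon^2/4$. By Cauchy–Schwarz, the square root of the multiplier therefore has conditional mean

$$\int\sqrt{pq}\le\Big(\int\min(p,q)\int\max(p,q)\Big)^{1/2}\le\sqrt{1-\gamma^2\varepsilon^4/16}=:\lambda<1.$$

So $\mathsf E\sqrt{L_{j,n}(I^c)}\le\sqrt{2\Gamma}\,\lambda^{N-1}$. Apply Markov's inequality to $\sum_jN^3\sqrt{L_{j,n}(I^c)}$. It gives a constant $C$ such that, except with probability $\eta/3$, $L_{j,n}(I^c)\le CN^{-6}$ for all $j$.

Together the two bounds give $L_{j,n}(I^c)\le KN^{-3}L_{j,n}(I)$. This settles $j>k$, where $g_j\propto L_{j,n}$. For $j=k$ we lose the factor $\max\widetilde p_k/\min\widetilde p_k$. It is finite and does not involve $n$, so for large $n$ it exceeds $N=n-k+1$ with probability at most $\eta/3$. □

**Lemma 4.** *Given $\eta>0$, there is a constant $d>0$ such that $\Pr(D_n<d)\le\eta$ for all large $n$.*

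*Proof.* By Proposition 1.2, choose a constant $\varepsilon\in(0,\Gamma]$ with $\Pr(y_n\le3\Upsilon\varepsilon)\le\eta/2$. By (5) and Lemma 3 at time $n-1$, except with probability $\eta/2$,

$$\widetilde p_{n-1}(I^c)\le\sum_jg_j(I^c)\le2K\,\widetilde p_{n-1}(I).$$

Outside these two exceptional events, (4) gives $D_n\ge\Upsilon\varepsilon/(1+2K)$. □

**Lemma 5.** *If (2) holds, then $\tau/(1-\alpha)\ge\gamma\Gamma^2\sigma^2$.*

*Proof.* Since $\tau\ge\rho\Gamma^2$ and $1/(1-\alpha)=1+\sigma^2/v$, it suffices to show $\gamma v\le\rho$. Suppose otherwise, and fix a $\theta$ for which (2) holds. Choose $\varepsilon>0$ with $3(4\sigma\Upsilon\varepsilon)^{2/3}<\gamma v-\rho$.

For $f=f_n$ and $\mu=\widetilde p_{n-1}$ we have $Z_n=f_\mu(x_n)$, and Proposition 1.3 gives

$$\int\big(f(x-\theta)-(1+\rho)f_\mu(x)\big)_+\mathrm dx\ge\gamma v-\rho.$$

The integrand is at most $f(x-\theta)$, so by Proposition 1.2 it exceeds $4\Upsilon\varepsilon$ on a set of positive measure. Thus, given almost any past, the event $y_n>(1+\rho)Z_n+4\Upsilon\varepsilon$ has positive probability. On this event, once $\delta_n\le\varepsilon$, (4) gives

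$$\frac{\widetilde p_n(I)}{\widetilde p_{n-1}(I)}\ge\frac{y_n-2\Upsilon\varepsilon}{y_n-3\Upsilon\varepsilon}\ge1+\varepsilon\sqrt\Upsilon.$$

Any finite succession of these events has positive conditional probability, and a long enough one forces $\widetilde p_n(I)>1$. This is a contradiction. □

**Theorem 6.** *For every $r>0$ there is a constant $\rho_0(r)>0$ such that, for all $0<\rho\le\rho_0(r)$ and all $\kappa_0,m$,*

$$\limsup_{n\to\infty}\mathsf E\big[(\Delta\widetilde\theta_n)^2\big]\le r,$$

*both conditionally on any $\theta\in\mathcal X$ and under the prior. In particular, if $\rho\le\rho_0(\gamma\Gamma^2\sigma^2)$ and (2) holds, then, as asserted in [1, Theorem 11],*

$$\mathsf E\big[(\Delta\widetilde\theta_n)^2\big]\to\mathsf B\Big(0,\frac{\tau}{1-\alpha}\Big).$$

*Proof.* Choose $\varepsilon\in(0,\Gamma]$ with $\varepsilon^2+16\Gamma^2\varepsilon\le r$. Take $K$ from Lemma 3 with $\eta=\varepsilon$, put $T=\lceil K/\varepsilon\rceil$, and take $d$ from Lemma 4 with $\eta=\varepsilon/T$.

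For large $n$, with probability at least $1-2\varepsilon$, the bound of Lemma 3 holds and $D_{n-T+1},\dots,D_n\ge d$. Since $Z_i,\ell_i\le\sqrt\Upsilon$, a restart of age $N\le T$ then has mass at most $\rho(\sqrt\Upsilon/d)^N$. By (5),

$$\widetilde p_n(I^c)\le\sum_{N>T}\frac K{N^2}+\rho\sum_{N=1}^T\Big(\frac{\sqrt\Upsilon}{d}\Big)^N\le2\varepsilon,$$

provided $\rho\le\rho_0(r):=\varepsilon/\sum_{N=1}^T(\sqrt\Upsilon/d)^N$. Hence $\mathsf E[\widetilde p_n(I^c)]\le4\varepsilon$, and Jensen's inequality gives

$$\mathsf E\big[(\Delta\widetilde\theta_n)^2\big]\le\varepsilon^2+4\Gamma^2\,\mathsf E[\widetilde p_n(I^c)]\le r.$$

The errors are bounded, so Fatou's lemma carries the bound over to the prior. The last assertion follows from Lemma 5. □

## V. A Counterexample to a Universal Threshold

This section is not needed for Theorem 6. It shows that the smallness of $\rho$ must be measured against the noise bounds. The argument in [1] does not detect this because the $\mathcal L_1$ estimate in its Proposition 5 omits the mass added by the floor.

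**Proposition 7.** *Let $\Gamma=1$, $m\ge1$, $0<\rho\le10^{-6}$, $\sigma^2=5\rho$ and $\alpha=30/31$. There are $\Upsilon$, $\kappa_0$ and a model satisfying Section II, including (2), for which*

$$\frac{\tau}{1-\alpha}\le62\rho\qquad\text{but}\qquad\limsup_n\mathsf E\big[(\Delta\widetilde\theta_n)^2\big]\ge0.009.$$

*Proof.* A long stretch of normal noise keeps the belief bounded near $\theta$. One measurement then plants a tall, thin, false peak, and the next moves the mass onto it.

Let $\phi_c$ be the $N(0,c^2)$ density and $a:=\sqrt\rho$. Let $w\le a/10$ be small, depending only on $\rho$, and put

$$\psi_{c,b}:=(1-\rho)\phi_c+\tfrac\rho2\big(\phi_w(\cdot-b)+\phi_w(\cdot+b)\big).$$

The noise density is $\phi_a$, except that for $n$ in a sufficiently sparse deterministic sequence,

$$f_{n+1}=\psi_{a,1},\qquad f_{n+2}=\psi_{w,b}.$$

Here $b$ is $\bar x_n-t^*$ clipped to $[-2,2]$, where $\bar x_n$ is the sample mean and $t^*:=x_{n+1}-1$. All variances are at most $5\rho$, and we may take $\Upsilon=w^{-2}$. Choose $\kappa_0$ so large that $\tau\le2\rho$, $\delta_0\le w^3$ and $\sum_i\delta_i\le\rho/1000$. Implied constants below depend only on $\rho$.

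*1) The variance condition.* Pairing points symmetric about a midpoint shows that each cell average of $\ell_i$ is at least $e^{-1/8}$ times its midpoint value. Hence $D_i\le2Z_i$ and $\widetilde p_i\ge\rho/4$, so $\mathsf{Var}[\widetilde p_i]\ge\rho/6=v$.

*2) The normal stretch.* Fix $\theta\in[1/4,3/4]$ and $J:=[\theta-a,\theta+a]$. Suppose $f_i=\phi_a$ for $k<i\le n$. We claim that, for large $n$ and uniformly in $\theta$, $\widetilde p_n=O(1)$ on $J$ with probability at least $0.98$.

We use two events. First, $|\log(\ell_i([t]_i)/\ell_i(t))|\le\delta_i(|x_i|+1)/(2\rho)$ on the stretch. By Markov's inequality these bounds sum to at most $\log2$ with probability at least $0.99$.

Second, $\Pr(z_i\ge8a)\ge e^{-36}$. Put $R_T:=\lfloor(\log T)/40\rfloor$. For large $T$, the last $T$ noises contain no run of $R_T$ such values with probability at most $(1-T^{-9/10})^{\lfloor T/R_T\rfloor}$, which is summable in $T$. So there is an absolute $T_0$ such that, with probability at least $0.99$, a run exists for every $T\in[T_0,n-k]$.

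Assume both events and fix $u\in J$. Let $j$ be the last time in $(k,n]$ at which the floor attains the maximum in (3) at $u$, or $j=k$ if there is none. Put $T=n-j$. Then $\widetilde p_j\ge\beta\widetilde p_j(u)$ everywhere, with $\beta=1$ if $j>k$ and $\beta=\rho\delta_k/4$ otherwise. For $j\le i\le i'\le n$ and $|h|\le7a$, (3) gives

$$\frac{\widetilde p_{i'}(u+h)}{\widetilde p_{i'}(u)}\ge\frac14\,\frac{\widetilde p_i(u+h)}{\widetilde p_i(u)}\exp\sum_{l=i+1}^{i'}\frac{2h(x_l-u)-h^2}{2a^2}.\tag{6}$$

Start (6) at time $j$ and integrate over $|h|\le a/\sqrt{T+1}$, pairing $h$ with $-h$. This gives

$$\widetilde p_i(u)\le\frac{4\sqrt{T+1}}{\beta a}\qquad(j\le i\le n).\tag{7}$$

If $T\ge T_0$, apply (6) across the run and integrate over $h\in[6a,7a]$, where each summand is at least $24$. Using (7) and step 1,

$$\frac4\rho\ge\frac{\rho\beta a^2}{64\sqrt{T+1}}\,e^{24R_T},\qquad\text{so}\qquad\beta T^{1/10}=O(1).$$

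For large $n$ this excludes $j=k$. Thus $\beta=1$ and $T=O(1)$, and (7) proves the claim.

*3) The two special measurements.* For large $n$, each of the following has probability at least $0.99$:

$$|\bar x_n-\theta|\le w,\qquad|z_{n+1}|\le3a,\qquad|z_{n+2}|\le3w,\qquad Z_{n+1}\le100/a.$$

The first follows from $\mathsf E[(\bar x_n-\theta)^2]\le5\rho/n$. For the last, $Z_{n+1}$ is a probability density in $x_{n+1}$, so it exceeds $100/a$ on a set of length at most $a/100$. Assume these four events and the conclusion of step 2.

Let $A\ge\rho/4$ be the minimum of $\widetilde p_{n+1}$ on $[t^*-w,t^*+w]$. By (3), $D_{n+1}A\ge\rho^2\phi_w(2w)/8$, which is of order $1/w$. On $J$ we have $D_{n+1}\widetilde p_{n+1}=O(1)$. Therefore $\widetilde p_{n+1}=O(wA)$ on $J$.

Next, $b$ is not clipped, and $|x_{n+2}-b-t^*|\le4w$. Hence $D_{n+2}\ge\rho Aw\,\phi_w(6w)$, which is a constant multiple of $A$. We bound the mass that (3) puts on $[0,1]$ at time $n+2$, before normalization:

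- On $J$, the first entry of the maximum integrates to $O(wA)$, because $\int\ell_{n+2}([t]_{n+2})\,\mathrm dt\le e^{1/8}$.
- On $[0,1]\setminus J$, it integrates to at most $\phi_w(a/2)=O(w)$, because the midpoints are at least $a/2$ from $x_{n+2}$ and $x_{n+2}\pm b$.
- The floor contributes at most $\rho Z_{n+2}/2\le\rho(D_{n+2}+w)/2$.

Thus $\widetilde p_{n+2}([0,1])\le\rho/2+O(w)\le1/20$ for small $w$. It follows that $\widetilde\theta_{n+2}\le1/20$ and $|\Delta\widetilde\theta_{n+2}|\ge1/5$. This happens with probability at least $0.94$ for each $\theta$ in a set of prior mass $1/4$, so the MSE is at least $0.0094$ infinitely often. □

## VI. Conclusions and Future Work

Identity (5) reduces convergence of the histogram filter to two facts: old restarts concentrate at the true location, and young restarts carry mass $O(\rho)$. This gives the radius of [1] for sufficiently small floors, and an arbitrarily small radius without condition (2).

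Our threshold $\rho_0$ is very conservative. Its sharp dependence on the noise bounds, and the rate at which the limiting MSE vanishes with $\rho$, are not determined here.

## References

[1] A. De, A. Ribeiro, W. Moran, and D. E. Koditschek, "Convergence of Bayesian histogram filters for location estimation," in *Proc. IEEE Conference on Decision and Control*, 2013.

[2] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Ann. Math. Statist.*, vol. 33, no. 3, pp. 882–886, 1962.

[3] D. S. Kalogerias and A. P. Petropulu, "Grid based nonlinear filtering revisited: Recursive estimation & asymptotic optimality," arXiv:1604.02631, 2016.

[4] L. Wang and A. A. Gorodetsky, "A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning," arXiv:2507.20379, 2025.

[5] I. Ohn, "Fast rates in Bayesian online learning with approximate posteriors," arXiv:2608.25706, 2026.

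[6] L. Schwartz, "On Bayes procedures," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 4, pp. 10–26, 1965.

[7] S. Walker, "New approaches to Bayesian consistency," *Ann. Statist.*, vol. 32, no. 5, pp. 2028–2043, 2004.

[8] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[9] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, pp. 103–111, 1970.
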